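# Optimal Exponent of the False Selection Probability and Efficiency of Bayes Model Selectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Gaussian sequence model, a selector of the projection cut-off makes a false selection if the risk of the chosen model exceeds $\tau$ times the oracle risk. We ask how fast the probability of this event can decay as the oracle risk, measured in noise units, grows. For every tolerance $\tau>1$ we find the best exponent over all selectors, uniformly over $\ell_2$, as an explicit minimum over three real variables. There is a critical tolerance $\tau_0\approx3.2$. For $\tau\le\tau_0$ the optimum is attained by the maximum a posteriori selector under a suitably tuned projection prior. For $\tau>\tau_0$ no linear penalty attains it, but a combination of a linear penalty with a rule of Lepski's type does. The posterior-randomized selector is optimal for $\tau\le3$ and loses at least a factor of three in the exponent as $\tau\to\infty$.

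**Key words:** Bayes model selector, error exponent, false selection probability, Lepski's method, oracle risk.

**Mathematics Subject Classification:** primary 62G20, 62C20; secondary 62C10, 60F10.

## 1. INTRODUCTION

Let the data $X=(X_1,X_2,\ldots)$ follow the Gaussian sequence model

$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i\in\mathbb N=\{1,2,\ldots\},$$

with an unknown $\theta\in\ell_2$ and independent standard normal $\xi_i$. The projection estimator $(X_1,\ldots,X_k,0,\ldots)$ has quadratic risk $R_k/n$, where

$$R_k=k+n\sum_{i>k}\theta_i^2 .$$

Let $N_o$ be the smallest minimizer of $R_k$. Then $r=r(\theta,n)=R_{N_o}\ge1$ is the oracle risk in noise units. Babenko and Belitser [1] proposed to assess a selector $\tilde N=\tilde N(X,n)\in\mathbb N$, possibly randomized, by its *false selection probability* at a tolerance $\tau>1$:

$$\mathrm{FSP}(\tilde N,\tau,\theta,n)=P_\theta\{R_{\tilde N}>\tau r\}.$$

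For two Bayes selectors they bounded this probability by $e^{-Br}$ times a polynomial in $r$. Their conditions require $\tau>2.21$, and their constant $B$ is less than $1/6$ for every $\tau$.

This leaves open how small the false selection probability can be, and whether a Bayes selector makes it that small. Define the *false selection exponent*

$$\mathcal E(\tilde N,\tau)=\lim_{R\to\infty}\ \inf_{(\theta,n):\,r(\theta,n)\ge R}\ \frac{-\log \mathrm{FSP}(\tilde N,\tau,\theta,n)}{r(\theta,n)} .$$

In this paper we compute $\max_{\tilde N}\mathcal E(\tilde N,\tau)$ for every $\tau>1$ and construct selectors that attain it. The maximum behaves like $(\tau-1)^2/12$ as $\tau\downarrow1$ and like $\tau/2$ as $\tau\to\infty$. The maximum a posteriori (MAP) selector of [1] can attain it if and only if $\tau$ does not exceed a critical value.

Much is known about upper bounds. The asymptotic efficiency of Mallows' criterion goes back to [14] and [12], and nonasymptotic results for ordered families were obtained in [10] and [5]. Oracle properties of hierarchical and empirical Bayes posteriors were developed further in [2] and [9]. The paper [3] gives positive and negative results on recovering the oracle dimension itself. The set $\{k:R_k\le\tau r\}$ is studied under the name Rashomon set in [8], where confidence statements for it are derived. To our knowledge, none of these works identifies an optimal exponent.

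Optimal error exponents are known for identifying a fixed *true* order; see [6], [7]. In the setting of [7] the exponent of overestimation is necessarily trivial. Here no model need be true, the number of relevant parameters grows with $r$, and both kinds of error are exponentially rare. A general decision theory based on large deviations is given in [13]. If one aggregates the estimators instead of selecting one, the oracle risk can be reached up to $O(1/n)$, see [4]; this is a different problem from ours.

We use several classical ideas. The lower bound combines a change of measure with Gaussian priors on the signal. The optimal selector uses the "smallest accepted" principle of Lepski [11]; see also [15]. The main difficulty is that the set of acceptable models need not be an interval, and a selector may hedge by choosing a model between two plausible oracles. Such hedging turns out to be useless up to the critical tolerance and useful above it.

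## 2. PRELIMINARIES

Throughout, $s=\sqrt\tau$, $c=1-1/\tau$, $h(v)=v-1-\log v$ and $S_k=n\sum_{i\le k}X_i^2$.

Under the prior of [1], $P(N=k)\propto e^{-\alpha k}$ with $\alpha>0$. Given $N$, the coordinates $\theta_1,\ldots,\theta_N$ are independent $\mathcal N(0,1/n)$ and the others vanish. Bayes' formula gives

$$P(N=k\mid X)\propto\exp\{(S_k-\kappa k)/4\},\qquad \kappa=4\alpha+2\log2. \tag{1}$$

Denote by $\widehat N_\alpha$ a draw from (1), the posterior-randomized selector. For any $\kappa>1$ let $M_\kappa$ be the smallest maximizer of $S_k-\kappa k$, which exists almost surely. Thus $M_2$ is Mallows' selector, and the $M_\kappa$ with $\kappa>2\log2$ are the MAP selectors.

For $x>0$ and $d,a\ge0$ with $d+a>0$, put

$$J(d,x,a)=\sup_{v>0}\big\{(1-1/v)x-d\log v-(v-1)a\big\}. \tag{2}$$

This is twice the Cramér transform of the noncentral chi-square law. Let $J_-$ be the same supremum over $0<v\le1$. Both functions are convex and positively homogeneous, hence subadditive. The maximizer in (2) is unique, and

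$$J(d,x,a)=d\,h(v)+a(v-1)^2,\qquad\text{where } x=dv+av^2. \tag{3}$$

The partial derivatives of $J$ are $-\log v$, $1-1/v$ and $1-v$.

Our main quantity is

$$\eta=\eta(\tau)=\min_{0<t\le c,\ y,z>0}\max\Big\{J_-(1,y+z,\tau),\ J_-(1-t,z,\tau-t),\ \frac{J(t,y,0)+J(1-t,z,A)}{A}\Big\}, \tag{4}$$

where $A=t/(\tau-1)\le1/\tau$. Lemma 3 shows that the minimum is attained and positive.

Linear penalties are governed by a simpler quantity. On $[1+1/\tau,1+\tau]$ the function $\tau J(1,\cdot,1/\tau)$ increases from zero and $J(1,\cdot,\tau)$ decreases to zero. Let $\kappa_B$ be the point where they meet and $\eta_B$ their common value. By (3), there are $u_B>1>v_B>0$ such that

$$\begin{aligned}\kappa_B&=u_B+u_B^2/\tau=v_B+\tau v_B^2,\\ \eta_B&=\tau h(u_B)+(u_B-1)^2=h(v_B)+\tau(1-v_B)^2 .\end{aligned}\tag{5}$$

Subadditivity gives $J(d,d+1,a)\le J(0,1,a)=(\sqrt a-1)^2$. Apply this at $(t,y,z)=(c,c,1+1/\tau)$ in (4), and at the point $2$ to the two functions defining $\eta_B$. We obtain

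$$\eta\le(s-1)^2,\qquad\eta_B\le(s-1)^2. \tag{6}$$

Finally we construct a new selector. Let $\varphi(v)=v\log v/(v-1)$, with $\varphi(1)=1$. For a level $\zeta>0$, $0<v<1$ and $0\le t<1$, define

$$\beta(v)=\varphi(v)+v,\qquad \gamma(v)=\varphi(v)+\tau v-\frac{\zeta v}{1-v},\qquad g(t)=\max_{0<v<1}\{\gamma(v)-t\beta(v)\}. \tag{7}$$

Unless stated otherwise, $\zeta=\eta$. Call $k\in\mathbb N$ *accepted* if

$$S_j-S_k\le j\,g(k/j)\quad\text{for all } j>k.$$

By Lemma 2 below, $M=M_{g(0)}$ is well defined and accepted. Let $L$ be the smallest accepted index and set

$$N^*=\begin{cases}L,&L\le cM,\\ M,&L>cM.\end{cases} \tag{8}$$

**Remark 1.** Formula (4) describes the most confusing data. Think of observations with energy $ym$ on the coordinates up to $tm$, energy $zm$ on $(tm,m]$, and pure noise afterwards. The first two terms are the costs of explaining them by a signal with oracle $m$ for which the cut-off $1$, respectively $tm$, is too small. The third is the cost of explaining them by a signal for which every cut-off from $tm$ on is too large. Each cost is divided by the oracle risk of the signal concerned.

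## 3. MAIN RESULTS

The theorems below are proved in Section 6.

### 3.1. The optimal exponent

The first result is a bound for all selectors. It also holds at a single fixed signal, so it is not caused by the uniformity in the definition of $\mathcal E$.

**Theorem 1.** *For every $\tau>1$ and every selector $\tilde N$, we have $\mathcal E(\tilde N,\tau)\le\eta(\tau)/2$. Moreover, for all $\theta$ in a dense $G_\delta$ subset of $\ell_2$, we have $r(\theta,n)\to\infty$ and*

$$\liminf_{n\to\infty}\frac{-\log\mathrm{FSP}(\tilde N,\tau,\theta,n)}{r(\theta,n)}\le\frac{\eta(\tau)}2 .$$

**Theorem 2.** *Let $\tau\ge3$ and let $N^*$ be defined by (8). There is a constant $C$, depending only on $\tau$, such that for all $\theta\in\ell_2$ and all $n$*

$$\mathrm{FSP}(N^*,\tau,\theta,n)\le Cr^3e^{-\eta(\tau)r/2}.$$

### 3.2. Efficiency of the Bayes selectors

**Theorem 3.** *Let $\tau>1$.*

(i) *The number $\alpha_B=(\kappa_B-2\log2)/4$ is positive, so $M_{\kappa_B}$ is a MAP selector. For all $\theta\in\ell_2$ and all $n$,*

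$$\mathrm{FSP}(M_{\kappa_B},\tau,\theta,n)\le2e^{-\eta_B(\tau)r/2}.$$

(ii) *For every $\kappa>1$, we have $\mathcal E(M_\kappa,\tau)\le\eta_B(\tau)/2$.*

(iii) *There is $\tau_0\in(3,\infty)$ such that $\eta_B(\tau)=\eta(\tau)$ for $\tau\le\tau_0$ and $\eta_B(\tau)<\eta(\tau)$ for $\tau>\tau_0$.*

Together these theorems answer the question of the Introduction.

**Corollary 1.** *For every $\tau>1$,*

$$\max_{\tilde N}\mathcal E(\tilde N,\tau)=\eta(\tau)/2 .$$

*The maximum is attained by some $M_\kappa$ if and only if $\tau\le\tau_0$.*

On the basis of simulations, it was suggested in [1] that the MAP selector is at least as good as the posterior-randomized one. For large tolerances the best MAP selector is in fact exponentially better.

**Theorem 4.** *If $1<\tau\le3$, then $\mathcal E(\widehat N_{\alpha_B},\tau)=\eta(\tau)/2$. For all $\tau>1$ and $\alpha>0$, we have $\mathcal E(\widehat N_\alpha,\tau)\le(\tau-1)/6$.*

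**Remark 2.** The number $\tau_0$ is the unique tolerance at which equality holds in (17) below; numerically $\tau_0\approx3.2$. For $\tau=2,3,5$ the optimal exponent is about $0.058$, $0.185$, $0.573$. The best linear penalty at $\tau=5$ gives about $0.544$. These approximations are not used in the proofs.

**Remark 3.** The optimal selectors depend on $\tau$, but on nothing unknown. We make no claim that the factors in front of the exponentials are sharp.

## 4. OPTIMAL EXPONENT: SMALL VERSUS LARGE TOLERANCE

**Small tolerance.** Let $\varepsilon=\tau-1\downarrow0$, and write $u_B=1+a$, $v_B=1-b$. By (5) and (6), $a,b=O(\varepsilon)$. Expanding (5) gives

$$3(a+b)=2\varepsilon+O(\varepsilon^2),\qquad \eta_B=\tfrac32a^2+O(\varepsilon^3)=\tfrac32b^2+O(\varepsilon^3).$$

Hence $a\sim b\sim\varepsilon/3$, and by Theorem 3(iii)

$$\eta(\tau)/2\sim(\tau-1)^2/12,\qquad\kappa_B\to2 .$$

The optimal penalty thus tends to that of Mallows.

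**Large tolerance.** Let $\kappa_\infty\approx3.146$ be the root of $h(\kappa)=1$ in $(1,\infty)$. As $\tau\to\infty$,

$$\sqrt{\eta}=\sqrt\tau-\sqrt{\frac e{e-1}}+o(1),\qquad\sqrt{\eta_B}=\sqrt\tau-\sqrt{\kappa_\infty}+o(1). \tag{9}$$

So the best linear penalty loses a term of order $\sqrt\tau$ in the exponent. By Theorem 4, posterior randomization asymptotically loses at least a factor of three.

To prove (9), observe that (2) and (3) give $\sqrt{J_-(d,x,a)}=\sqrt a-\sqrt x+o(1)$ as $a\to\infty$, uniformly for $d\le1$ and $x$ in compact subsets of $(0,\infty)$. Since $h(u_B)\le\eta_B/\tau<1$, both $u_B$ and $\kappa_B=u_B+o(1)$ are bounded. Therefore $\sqrt{\eta_B}=s-\sqrt{\kappa_B}+o(1)$, and (5) gives $h(u_B)\to1$. This proves the second relation.

For the first, fix $t$ with $0<1-t<1/(e-1)$, and take $y=t$, $z=(1-t)e$ in (4). The third term is asymptotic to $\tau(1-t)(e-2)/t$, and the coefficient of $\tau$ is less than one. Hence $\sqrt\eta\le s-\sqrt z+o(1)$, where $z$ can be arbitrarily close to $e/(e-1)$.

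Conversely, at a minimizer of (4) we have $J(1-t,z,A)\le\eta A\le t$. Taking $v=e$ in (2) gives $z\le e/(e-1)+O(1/\tau)$. It remains to note that $\eta\ge J_-(1-t,z,\tau-t)\ge(\sqrt{\tau-1}-\sqrt z)^2$ for large $\tau$.

## 5. TECHNICAL RESULTS

Replacing $(X,\theta)$ by $(\sqrt nX,\sqrt n\theta)$, we assume from now on that $n=1$. Write

$$f_\kappa(w)=\kappa(1-1/w)-\log w,\qquad l=\varphi(1/s)=\frac{\log s}{s-1}\in(0,1),\qquad\sigma=s+\tfrac12 .$$

**Lemma 1.** (i) *For finitely many $w_i>0$ and any real $x$,*

$$-2\log P_\theta\Big\{\sum_i(1-1/w_i)X_i^2\ge x\Big\}\ge x-\sum_i\big[\log w_i+(w_i-1)\theta_i^2\big].$$

(ii) *Let $Q=\bigotimes_i\mathcal N(\theta_i+\Delta_i,w_i)$, where $\Delta_i=0$ and $w_i=1$ for $i>m$, all $w_i\le C$, and $\sum\Delta_i^2\le Cm$. If $Q(B)\ge\delta>0$, then*

$$-2\log P_\theta(B)\le\sum_i[h(w_i)+\Delta_i^2]+C'\sqrt m,$$

*where $C'$ depends only on $C$ and $\delta$. The event $B$ may involve auxiliary randomization.*

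**Proof.** Part (i) follows from Markov's inequality and the identity

$$E_\theta\exp\{(1-1/w)X_i^2/2\}=\sqrt w\,\exp\{(w-1)\theta_i^2/2\}. \tag{10}$$

Under $Q$, the variable $\log(dQ/dP_\theta)$ has mean $\frac12\sum[h(w_i)+\Delta_i^2]$ and variance $O(m)$. By Chebyshev's inequality, it exceeds its mean by at most $O(\sqrt m)$ on a subset of $B$ of $Q$-probability at least $\delta/2$. Integrating $dP_\theta/dQ$ over that subset gives (ii). □

**Lemma 2.** *Let $0<\zeta\le(s-1)^2$, $0\le t<1$ and $\kappa=g(0)$.*

(i) *$J_-(1-t,x,\tau-t)\le\zeta$ if and only if $x\ge g(t)$. The maximizer $v_t$ in (7) is the unique root in $(0,1)$ of*

$$(1-t)h(v)+(\tau-t)(1-v)^2=\zeta . \tag{11}$$

*It decreases in $t$. The function $g$ is convex, with $g'(t)=-\beta(v_t)$.*

(ii) *$v_t\ge1/\sigma$ and $(\tau-1)(1-v_t)\ge\zeta$.*

(iii) *$\kappa\ge1+l$ and $g(t)\ge\kappa(1-t)$.*

**Proof.** The equivalence in (i) follows by solving the inequality for $x$ at each fixed $v<1$. The function $\varphi(v)=\int_0^1v(1-x+xv)^{-1}dx$ is increasing and concave, and $\varphi'(v)=h(v)/(v-1)^2$. Hence $\gamma-t\beta$ is strictly concave, and its derivative vanishes exactly when (11) holds. The left side of (11) decreases in $t$, and it decreases from $\infty$ to $0$ in $v$. Since $g$ is a maximum of affine functions with a unique maximizer, (i) follows.

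By (11),

$$(1-v_t)^2\le\frac{\zeta}{\tau-1}\le\frac{s-1}{s+1}\le(1-1/\sigma)^2 .$$

Also $\tau(1-v_0)^2\le\zeta$, so $v_0\ge1/s$. Consequently

$$(\tau-1)(1-v_0)-\zeta=\tau v_0(1-v_0)+\log v_0\ge h(1/v_0)\ge0 .$$

As $v_t\le v_0$, this proves (ii). It also shows that $\kappa=\gamma(v_0)\ge\beta(v_0)$, whence $g(t)\ge\kappa-t\beta(v_0)\ge\kappa(1-t)$. Finally, $\kappa\ge\gamma(1/s)=l+s-\zeta/(s-1)\ge1+l$. □

The next lemma provides both the least favourable data for Theorem 1 and the weights in the Chernoff bound for Theorem 2.

**Lemma 3.** *The minimum in (4) is positive and is attained at a point $(t_*,y_*,z_*)$. Put $A_*=t_*/(\tau-1)$ and define $p,u>0$ by*

$$y_*=t_*p,\qquad z_*=(1-t_*)u+A_*u^2 .$$

*Then $1\le p\le u\le s$, $u>1$, and*

$$t_*h(p)+(1-t_*)h(u)+A_*(u-1)^2=\eta A_* . \tag{12}$$

*Further, let $\kappa=g(0)$, $v_*=v_{t_*}$, $\beta_*=\beta(v_*)$, $\gamma_*=\gamma(v_*)\le\kappa$, and*

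$$\lambda_0=1-1/p,\qquad\lambda_1=1/p-1/u,\qquad D=\eta+u-1,$$

$$\mu=\lambda_0\kappa+\lambda_1\gamma_*-\log u,\qquad\nu=\log(u/p)-\lambda_1\beta_* .$$

*Then $\mu=0$ if $t_*<c$, and in all cases*

$$\mu\ge0,\qquad\mu+c\nu=D/\tau,\qquad f_\kappa(p)\le u-1 . \tag{13}$$

**Proof.** Suppose that $t\to0$ while the third term in (4) stays bounded. By subadditivity $J(1,y+z,A)\to0$, so $y+z\to1$. The first term then tends to $J_-(1,1,\tau)\ge(s-1)^2+\log s$, as is seen by taking $v=1/s$. By (6), minimizing sequences therefore keep $t$ away from zero. The third term then keeps $y,z$ in a compact subset of $(0,\infty)$, so the minimum is attained. It is positive, since the third term vanishes only if $y+z=1+A<1+\tau$, and then the first term does not vanish.

Consider the smooth convex function

$$F(t,y,z)=J(t,y,0)+J(1-t,z,A)-\eta A$$

under the convex constraints $y+z\ge\kappa$, $z\ge g(t)$, $t\le c$. It is nonnegative there. Otherwise, by Lemma 2(i), a slight increase of $z$ would make all three terms in (4) smaller than $\eta$. Thus $(t_*,y_*,z_*)$ minimizes $F$ under these constraints, with value zero. This is (12), and it implies $(u-1)^2\le\eta$, so $u\le s$.

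The constraints can be satisfied strictly, so Lagrange multipliers exist. Differentiation in $y$ and $z$ identifies the multipliers of the first two constraints as $\lambda_0$ and $\lambda_1$. They are nonnegative, so $1\le p\le u$, and $u>1$ by (12). Differentiation in $t$ gives $\nu\le D/(\tau-1)$, with equality if $t_*<c$. Complementary slackness gives

$$\lambda_0(y_*+z_*)=\lambda_0\kappa,\qquad\lambda_1z_*=\lambda_1(\gamma_*-t_*\beta_*).$$

Using these relations and (2), we rewrite $F=0$ as $\mu+t_*\nu=t_*D/(\tau-1)$. Since $c/(\tau-1)=1/\tau$, all assertions about $\mu$ follow.

The last inequality in (13) is trivial if $p=1$. Otherwise $\kappa=y_*+z_*\le u+u^2/\tau\le u+1$, and

$$f_\kappa(p)\le f_{u+1}(p)\le f_{u+1}(u)=u-1-h(1/u)\le u-1.\qquad\square$$

Formula (4) involves only data whose excess energy ends at one point $m$. The following lemma will show that excess energy beyond $m$ cannot make the problem harder.

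**Lemma 4.** *Let $\tau\ge3$. In the notation of Lemma 3, there is $w\ge1$ such that*

$$1-1/w\le\lambda_1,\qquad f_\kappa(w)\ge\lambda_1(\kappa-\gamma_*),\qquad u-w\ge D/\tau .$$

**Proof.** Put $\rho=cl$ and define $w$ by $1-1/w=\lambda_1\rho/(1+\rho)$. Then $w-1\le\lambda_1\rho$. As a function of $1-1/w$, the quantity $f_\kappa(w)$ is concave and vanishes at zero, so $f_\kappa(w)\ge\lambda_1f_\kappa(1+\rho)$. It therefore suffices to prove

$$\kappa-\gamma_*\le f_\kappa(1+\rho)\qquad\text{and}\qquad b:=u-1-D/\tau\ge\lambda_1\rho . \tag{14}$$

*The first inequality.* We have $\gamma'(v_*)=t_*\beta'(v_*)$, and $\gamma''\le-2\eta/(1-v_*)^3$ on $[v_*,1)$. This interval contains the maximizer $v_0$ of $\gamma$. Since $t_*\le c$ and $\eta\ge c\tau(1-v_*)^2$ by (11), we get

$$\kappa-\gamma_*\le\frac{t_*^2\beta'(v_*)^2(1-v_*)^3}{4\eta}\le\frac c{4\tau}(1-v_*)\beta'(v_*)^2 .$$

The right side decreases in $v_*$, so by Lemma 2(ii) we may replace $v_*$ by $1/\sigma$. With $q=1-1/\sigma$,

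$$\varphi(\sigma)=\sum_{i\ge0}\frac{q^i}{i+1},\qquad\beta'(1/\sigma)=1+\sum_{i\ge0}\frac{q^i}{i+2}.$$

Hence $\beta'(1/\sigma)\le\varphi(\sigma)+\frac12$ and $q\beta'(1/\sigma)=\varphi(\sigma)-1/\sigma$. The inequality $\log s\ge2(s-1)/(s+1)$ gives $\varphi'(s)\le1/(s+1)$, so $\varphi(\sigma)\le\varphi(s)+1/(2\sigma)$. Therefore

$$\sqrt q\,\beta'(1/\sigma)\le\frac{1+q}2\beta'(1/\sigma)\le\varphi(\sigma)+\frac14-\frac1{2\sigma}\le\varphi(s)+\frac14 .$$

Since $\varphi(s)=sl$, we obtain

$$\kappa-\gamma_*\le\frac{cl^2}4\Big(1+\frac1{4\varphi(s)}\Big)^2 .$$

On the other hand, $\kappa\ge1+l$ and $(1+\rho)\log(1+\rho)\le\rho+\rho^2/2$, so

$$f_\kappa(1+\rho)\ge\frac{\rho(l-\rho/2)}{1+\rho}=\frac{cl^2(1+s^{-2})}{2(1+\rho)} .$$

It remains to verify that

$$(1+\rho)\Big(1+\frac1{4\varphi(s)}\Big)^2\le2(1+s^{-2}). \tag{15}$$

Here $\rho=s^{-1}\log s+s^{-2}\log s\le3/(2e)<0.56$, and $\rho<0.5$ for $s\ge3$. Also $\varphi(1)=1$, $\varphi(2)>1.38$ and $\varphi(3)>1.64$. So the left side of (15) is at most

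- $1.56\cdot1.5625<5/2$ for $s\le2$;
- $1.56\cdot1.4<20/9$ for $2\le s\le3$;
- $1.5\cdot1.33<2$ for $s\ge3$.

This proves (15).

*The second inequality.* Suppose first that $t_*<c$. Then $D/\tau=c\nu\le\log u-c\lambda_1\beta_*$, so $b\ge c\lambda_1\beta_*$. By concavity of $\varphi$,

$$\beta_*\ge\beta(1/\sigma)\ge(sl+1)/\sigma\ge l,$$

as required.

Now suppose that $t_*=c$. By (12), $b=b_1-c\,h(p)$, where

$$b_1=c(u-1)-[h(u)+(u-1)^2]/\tau .$$

Since $u^2\le\tau$, we have $b_1-c\,h(u)=\log u-u(u-1)/\tau\ge0$. Put $\lambda=\lambda_0+\lambda_1=1-1/u$. Convexity of $x\mapsto h(1/(1-x))$ on $[0,1)$ gives $h(p)\le(\lambda_0/\lambda)h(u)$. Thus

$$b\ge\lambda_1b_1/\lambda=\lambda_1\big[cu-(u^2-\varphi(u))/\tau\big].$$

The bracket is concave in $u\in[1,s]$. It equals $c\ge\rho$ at $u=1$, and at $u=s$ it equals

$$c\Big[s-1+\frac{\varphi(s)-1}{\tau-1}\Big].$$

For $s\ge2$ this is at least $c$. For $\sqrt3\le s\le2$ it is at least $c(0.73+0.29/3)>0.82c$, whereas $l<0.76$. This proves (14). □

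**Lemma 5.** *For all $\tau>1$,*

$$0<f_{\kappa_B}(u_B)=\frac{\eta_B+u_B-1}\tau\le u_B-1,\qquad f_{\kappa_B}(v_B)+\tau(1-v_B)=\eta_B\le(\tau-1)(1-v_B). \tag{16}$$

*Moreover, $\kappa_B>2\log2$, and $u_B<2$, $v_B>2/3$ whenever $\tau\le3$. Assertion* (iii) *of Theorem 3 holds.*

**Proof.** In this proof we take $\zeta=\eta_B$ in (7), and write $u,v,\kappa,f$ for $u_B,v_B,\kappa_B,f_{\kappa_B}$. Then $g(0)=\kappa$ and $v_0=v$. The identities in (16) follow from (2). By (5) and (6), $u\le s$ and $\kappa\le u+1$, so $f(u)\le u-1$ as in Lemma 3. The last inequality in (16) is Lemma 2(ii).

*A criterion for $\eta=\eta_B$.* Suppose all three terms in (4) are at most $\eta_B$ at some point $(t,y,z)$. Then $y+z\ge\kappa$. Evaluating both suprema in the third term at $u$, we find

$$0\ge(1-1/u)(y+z)-\log u-(\eta_B+u-1)A\ge f(u)(1-\tau A)\ge0 .$$

Equality must hold throughout, which forces $(t,y,z)=(c,cu,\kappa-cu)$. At this point the first and third terms equal $\eta_B$. Hence $\eta\ge\eta_B$, with equality if and only if $\kappa-cu\ge g(c)$. By Lemma 2(i), this condition reads

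$$u_B\le\int_0^1\beta(v_{xc})\,dx . \tag{17}$$

*Monotonicity in $\tau$.* The implicit function theorem shows that $\kappa$ is smooth in $\tau$. Differentiating $\eta_B=J(\tau,\tau\kappa,1)=J(1,\kappa,\tau)$ gives

$$\eta_B'=f(u)+\tau(1-1/u)\kappa'=1-v-(1/v-1)\kappa' .$$

Whatever the sign of $\kappa'$, it follows from (16) that $\eta_B'\ge\min\{f(u),1-v\}\ge\eta_B/(\tau-1)$. So $\eta_B/(\tau-1)$ is nondecreasing. By (5) and (11), for each $x\in[0,1]$,

$$\frac{\eta_B}{\tau-1}=\frac{\tau h(u)+(u-1)^2}{\tau-1}=(1-v_{xc})^2+\frac{1-xc}{\tau-1}\big[h(v_{xc})+(1-v_{xc})^2\big].$$

With $u$ and $v_{xc}$ held fixed, the last two expressions strictly decrease in $\tau$. Therefore $u$ strictly increases and $v_{xc}$ strictly decreases in $\tau$. Thus the left side of (17) increases and the right side decreases.

*Location of the threshold.* If (17) holds, then $u<2$ and $\kappa<3$, so $1<u\le\beta(v)$ with $v^2<3/\tau$. This is impossible for large $\tau$.

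Now let $\tau=3$ and $\kappa_1=1.41+1.41^2/3=2.0727$. Then

$$3J(1,\kappa_1,1/3)=3h(1.41)+0.41^2\in(0.367,0.368),$$

while evaluating (2) at $0.68$ gives $J(1,\kappa_1,3)>0.37$. Hence $\kappa>\kappa_1$, $u>1.41$ and $\eta_B>0.367$. Since $3(\kappa-cu)=u+u^2>\frac58+7(\frac58)^2$, formula (3) gives

$$J_-(1/3,\kappa-cu,7/3)\le\tfrac13\big[h(5/8)+7(3/8)^2\big]<0.36<\eta_B .$$

So (17) is strict at $\tau=3$, and Theorem 3(iii) follows.

At $\tau=3$ we have $v+3v^2=\kappa>2$, so $v>2/3$. By monotonicity this holds for all $\tau\le3$, where also $u\le s<2$. Finally, $\kappa\ge1+l>1.7$ for $\tau\le3$, and $\kappa>u>1.41$ for $\tau\ge3$. Both bounds exceed $2\log2$. □

## 6. PROOFS OF THE THEOREMS

Call $k$ *false* if $R_k>\tau r$, and put $T_k=\sum_{i>k}\theta_i^2$. We use repeatedly that $N_o+T_{N_o}=r$.

**Proof of Theorem 1.** We construct one law $Q$ for the data such that every possible answer of the selector is false for some signal that explains $Q$ cheaply.

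Use the notation of Lemma 3. Fix integers $K,I\ge1$ and numbers $\vartheta_1,\ldots,\vartheta_K$. Put $\varepsilon=t_*/I$ and let $m\to\infty$. All signals below have $\theta_j=\vartheta_j$ for $j\le K$ and $\theta_j=0$ for $j>m$. All estimates are uniform in $\vartheta$ and in the selector.

Under $Q$ the coordinates are independent, with

$$X_j\sim\begin{cases}\mathcal N(\vartheta_j,1),&j\le K,\\ \mathcal N(0,\omega_j),&K<j<m,\\ \mathcal N(u\sqrt{A_*m},1),&j=m,\\ \mathcal N(0,1),&j>m,\end{cases}\qquad\qquad\omega_j=\begin{cases}p,&j\le t_*m,\\u,&j>t_*m.\end{cases}$$

Partition $\mathbb N$ into $B_0=\{k\ge t_*m\}$ and $B_i=\{(i-1)\varepsilon m\le k<i\varepsilon m\}$, $1\le i\le I$. For some $i$ we have $Q\{\tilde N\in B_i\}\ge1/(I+1)$.

*Case $i=0$.* Take $\theta_m=\sqrt{(1-\varepsilon)A_*m}$ and $\theta_j=0$ for $K<j<m$. Then $r=(1-\varepsilon)A_*m+O(1)$. For $k\in B_0$ and large $m$,

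$$R_k\ge\min\{t_*m+\theta_m^2,\,m\}\ge(\tau-\varepsilon)A_*m>\tau r .$$

Lemma 1(ii) and (12) give

$$-2\log\mathrm{FSP}\le m\big[t_*h(p)+(1-t_*)h(u)+A_*(u-\sqrt{1-\varepsilon})^2+o(1)\big]=(\eta+O(\varepsilon)+o(1))\,r .$$

*Case $i\ge1$.* Put $t=i\varepsilon\le t_*$ and $x=z_*+p(t_*-t)$. We know that $y_*+z_*\ge g(0)$ and $z_*\ge g(t_*)$. Since $g$ is convex, $x\ge g(t)$. Let $v$ be the largest number in $(0,1]$ for which

$$a:=\frac{x-(1-t)v}{v^2}\ge\tau-t+2\varepsilon .$$

Either $v=1$ or equality holds here. In both cases (2), (3) and Lemma 2(i) give

$$(1-t)h(v)+a(1-v)^2\le J_-(1-t,x,\tau-t+2\varepsilon)\le\eta+2\varepsilon . \tag{18}$$

Draw $\theta$ at random, with $\theta_m=u\sqrt{A_*m}/v$ and independent coordinates

$$\theta_j\sim\mathcal N(0,\omega_j-1)\quad(K<j\le tm),\qquad\theta_j\sim\mathcal N\big(0,(\omega_j-v)/v^2\big)\quad(tm<j<m).$$

Obtain $Q_\theta$ from $P_\theta$ by replacing the law of $X_j$ by $\mathcal N(v\theta_j,v)$ for $tm<j<m$, and that of $X_m$ by $\mathcal N(v\theta_m,1)$. The mixture of the $Q_\theta$ over $\theta$ is exactly $Q$.

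By Kolmogorov's inequality, $\max_k|T_k-ET_k|\le m^{2/3}$ with probability tending to one. Hence for large $m$ we can fix a $\theta$ with this property and with $Q_\theta\{\tilde N\in B_i\}\ge1/(2I+2)$.

The means $E\theta_j^2$ are nondecreasing on $(tm,m]$, and their sum is $am+O(1)$, where $a\ge\tau-c\ge1$. Thus $T_k\ge m-k-o(m)$ uniformly in $k\le m$. As $R_k=k$ for $k\ge m$, we conclude that $m-o(m)\le r\le m$. For $k\in B_i$ and large $m$,

$$R_k\ge(t-\varepsilon)m+am-o(m)>\tau m\ge\tau r .$$

Lemma 1(ii), applied to $Q_\theta$, and (18) now give $-2\log\mathrm{FSP}\le(\eta+2\varepsilon+o(1))r$.

In both cases $r\to\infty$. Letting $I\to\infty$ proves the first assertion.

For the second, return to general $n$. For $i\in\mathbb N$ let $G_i$ be the set of $\theta$ such that, for some $n\ge i$,

$$r(\theta,n)>i\quad\text{and}\quad\mathrm{FSP}(\tilde N,\tau,\theta,n)>e^{-(\eta/2+1/i)r(\theta,n)} .$$

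The functions $R_k$ and $r$ are continuous in $\theta$, and $P_\theta$ is continuous in total variation. So FSP is lower semicontinuous and $G_i$ is open.

Given a finitely supported $\theta'$, apply the above construction with $\vartheta=\sqrt n\theta'$, choosing $I$ and $m$ large and independent of $n$. For $n\ge i$ it yields $\theta\in G_i$ with $\|\theta-\theta'\|^2=O(m/n)$. Thus $G_i$ is dense. Since $r(\theta,n)$ is nondecreasing in $n$, Baire's theorem applied to $\bigcap_iG_i$ completes the proof. □

**Proof of Theorem 2.** We use the notation of Lemmas 3 and 4.

*Underestimation.* Let $k<N_o$ be false, and put $a=T_k-T_{N_o}$ and $v=v_{k/N_o}$. Since $k$ is false, $a-\tau N_o+k>(\tau-1)(r-N_o)$. The index $N^*$ is always accepted, so $N^*=k$ implies

$$S_{N_o}-S_k\le N_o\gamma(v)-k\beta(v).$$

Lemma 1(i) with $w_i=v$ on $(k,N_o]$, together with Lemma 2(ii), gives

$$-2\log P_\theta\{N^*=k\}\ge\eta N_o+(1-v)(a-\tau N_o+k)\ge\eta r .$$

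These indices contribute at most $re^{-\eta r/2}$ in total.

*Overestimation.* Suppose that $N^*>N_o$ is false, and put $m=M$. We first find an integer $k<L$ with $N_o\le k\le cm$ and

$$\mu m+\nu k+DT_m/\tau\ge Dr-|\nu| . \tag{19}$$

If $L\le cm$, take $k=L-1$. Here $L=R_L-T_L>(\tau-1)r$, and (13) gives

$$\mu m+\nu L\ge(\mu+c\nu)L/c=DL/(\tau-1)\ge Dr.$$

If $L>cm$, take $k=\lfloor cm\rfloor$. Here $m+T_m>\tau r$. Hence $m>\tau r-(r-N_o)\ge\tau N_o$, and $k\ge N_o$ because $c\tau\ge1$. Again (19) follows from (13).

As $k<L$, the index $k$ is not accepted. So $S_{j'}-S_k>j'g(k/j')$ for some $j'>k$. By (7) and Lemma 2(iii),

$$j'g(k/j')\ge\max\{\gamma_*j'-\beta_*k,\ \kappa(j'-k)\}.$$

Put $j=\max\{j',m\}$. If $j'<m$, maximality of $m$ gives $S_m-S_{j'}\ge\kappa(m-j')\ge\gamma_*(m-j')$. Thus in all cases

$$S_j-S_k\ge\kappa(j-k). \tag{20}$$

For the same reason, and by maximality of $m$ again,

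$$S_m-S_{N_o}\ge\kappa(m-N_o),\qquad S_j-S_k\ge\gamma_*j-\beta_*k,\qquad S_m-S_j\ge-\kappa(j-m). \tag{21}$$

It remains to bound the probability that (20) and (21) hold for some deterministic triple $(k,m,j)$ satisfying $N_o\le k\le cm$, $m\le j$ and (19). Fix such a triple. Add the inequalities (21) with the nonnegative weights $\lambda_0$, $\lambda_1$ and $\lambda_1-(1-1/w)$. The resulting coefficient of $X_i^2$ is $1-1/p$ on $(N_o,k]$, $1-1/u$ on $(k,m]$, and $1-1/w$ on $(m,j]$.

Apply Lemma 1(i). Since $p\le u$ and $w\ge1$, the terms involving $\theta$ sum to at most

$$(u-1)(r-N_o-T_m)+(w-1)T_m .$$

Collecting terms, we obtain

$$\begin{aligned}-2\log P_\theta\{(21)\}\ge{}&\mu m+\nu k+(u-w)T_m-(u-1)r\\&+\big[u-1-f_\kappa(p)\big]N_o+\big[f_\kappa(w)-\lambda_1(\kappa-\gamma_*)\big](j-m).\end{aligned}$$

By Lemmas 3 and 4, both brackets are nonnegative and $u-w\ge D/\tau$. By (19), the right side is at least $\eta r-|\nu|$. Hence, for any constant $C_1$, the triples with $j\le C_1r$ contribute at most $(C_1r)^3e^{(|\nu|-\eta r)/2}$.

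For $j>C_1r$ we use (20) alone. We have $j-k\ge j/\tau$ and $T_k\le r$. By Lemma 1(i) with $w_i=\kappa>1$, the remaining contribution is at most

$$\sum_{j>C_1r}j\exp\Big\{-\frac{h(\kappa)j}{2\tau}+\frac{(\kappa-1)r}2\Big\}.$$

This is $O(e^{-\eta r/2})$ if $C_1=C_1(\tau)$ is large enough. □

**Proof of Theorem 3.** Part (iii) and the positivity of $\alpha_B$ are contained in Lemma 5.

(i) Write $f=f_{\kappa_B}$. For $k\ne N_o$ put

$$d=|k-N_o|,\qquad a=|T_k-T_{N_o}|,\qquad W_k=S_k-S_{N_o}-\kappa_B(k-N_o).$$

Let $w=u_B$ if $k>N_o$ and $w=v_B$ if $k<N_o$, and define

$$H_k=f(w)d-(w-1)a,\qquad Z_k=\exp\{(|1-1/w|\,W_k+H_k)/2\}.$$

By (10), $Z_k$ is a martingale with mean one as $k$ moves away from $N_o$ in either direction.

If $k>N_o$ is false, then $d>(\tau-1)r+a$ and $a\le r$. By (16),

$$H_k\ge f(u_B)(\tau-1)r-[u_B-1-f(u_B)]a\ge\eta_Br .$$

If $k<N_o$ is false, then $a>(\tau-1)r+d$ and $d\le r$. By (16), $f(v_B)+1-v_B\le0$, so

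$$H_k\ge[f(v_B)+1-v_B]d+(1-v_B)(\tau-1)r\ge\eta_Br .$$

Since $W_k\ge0$ at $k=M_{\kappa_B}$, a false selection forces one of the two martingales to reach $e^{\eta_Br/2}$. The maximal inequality for nonnegative martingales proves (i).

(ii) Let $\theta$ have a single nonzero coordinate $\theta_m$, with $m\to\infty$. Obtain $Q$ from $P_\theta$ by giving $X_i$ the law $\mathcal N(w\theta_i,w)$ for $i\le m$. In $Q$-probability, $S_k=wk+o(m)$ uniformly in $k<m$, and $S_m=wm+w^2\theta_m^2+o(m)$.

If $\kappa\le\kappa_B$, take $\theta_m^2=m/\tau-2$ and $w>u_B$. Then $r=m/\tau-1$ and every $k\ge m$ is false. Since $w+w^2/\tau>\kappa$, we have $S_m-S_k>\kappa(m-k)$ for all $k<m$ with $Q$-probability tending to one. On this event $M_\kappa\ge m$. Lemma 1(ii) gives $2\mathcal E(M_\kappa,\tau)\le\tau h(w)+(w-1)^2$. Now let $w\downarrow u_B$.

If $\kappa>\kappa_B$, take $\theta_m^2=\tau m$ and $w<v_B$. Then $r=m$ and every $k<m$ is false. Since $w+\tau w^2<\kappa$, the quantity $(S_m-\kappa m)/m$ has a negative limit. Also $\sup_{k\ge m}[S_k-S_m-\kappa(k-m)]$ is finite, with a law that does not depend on $m$. Hence $Q\{M_\kappa<m\}\to1$, and Lemma 1(ii) gives $2\mathcal E(M_\kappa,\tau)\le h(w)+\tau(1-w)^2$. Now let $w\uparrow v_B$. □

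**Proof of Theorem 4.** Let $\tau\le3$ and $\alpha=\alpha_B$, and keep the notation of the proof of Theorem 3(i). By Lemma 5, $|1-1/w|\le1/2$ for $w=u_B$ and $w=v_B$. Therefore (1) gives

$$E_\theta P(N=k\mid X)\le E_\theta\min\{1,e^{W_k/4}\}\le E_\theta e^{|1-1/w|W_k/2}=e^{-H_k/2}.$$

We have $H_k\ge\eta_Br$ for every false $k$. For $k>N_o$ we also have $H_k\ge\eta_Br+f(u_B)(d-\tau r)$, because $a\le r$. Summing over the false $k$ gives $\mathrm{FSP}\le Cre^{-\eta_Br/2}$. Since $\eta_B=\eta$ here, Theorem 1 completes the proof of the first assertion.

For the second, take $\theta_m^2=(\tau-1)m+2$, $\theta_i=2$ for $i<m$, and $\theta_i=0$ for $i>m$. Then $r=m$ and every $k<m$ is false. With $\kappa$ as in (1), the variable

$$V=\sum_{k\ge m}\exp\{[S_k-S_m-\kappa(k-m)]/4\}$$

is almost surely finite and independent of $X_m$, and its law does not depend on $m$. By (1),

$$P(N<m\mid X)\ge\frac1{1+e^{(X_m^2-\kappa)/4}V}\ge\frac{e^{-X_m^2/4}}{1+V}.$$

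Taking expectations and using (10) with $w=2/3$, we obtain $\mathrm{FSP}\ge C_\alpha e^{-(\tau-1)m/6}$ with $C_\alpha>0$. Letting $m\to\infty$ finishes the proof. □
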